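\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\FCM}{\mathbf{F}{+}(\mathbf{CM})}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Ob}{\bigcirc}
\newcommand{\best}{\mathrm{best}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}

\title{Dyadic Obligations: Deciding Completeness for Universal Conditions on Strict Betterness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dyadic Obligations: Deciding Completeness}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A property of the betterness relation is \emph{idle} for \AA qvist's dyadic deontic logic $\E$ if imposing it creates no new validity. Idleness has so far been established for particular properties. We characterize it for all properties given by universal first-order sentences: such a property is idle iff it is compatible with one infinite configuration of worlds, called a fan. The same criterion holds for the system $\F$ over limited models. When strict betterness is primitive, or obligations are evaluated by the optimality rule, we prove that idleness of a universal sentence is decidable and NEXPTIME-complete. For a weak betterness relation under the maximality rule the problem is undecidable, but it becomes decidable if the relation is required to be total or quasi-transitive.
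\end{abstract}

\section{Introduction}

Dyadic deontic logic studies what ought to be the case in given circumstances. In the tradition of Hansson~\cite{Hansson}, Lewis~\cite{Lewis} and \AA qvist~\cite{Aqvist}, possible worlds are compared by a betterness relation, and $\Ob(B/A)$ says that $B$ holds throughout the best $A$-worlds. What may be assumed about this relation is controversial. Transitivity and totality have both been disputed, and the theory of rational choice offers many weaker substitutes. \AA qvist's system $\E$ assumes nothing. His system $\F$ assumes only that every possible antecedent has a best world.

A central task of the meta-theory is to find out which assumptions affect the logic; see~\cite{Goble,GHK} and the survey~\cite{Parent21}. Surprisingly many do not. In the terminology of~\cite{LogiKEy}, they are \emph{idle}. Parent proved this for reflexivity and totality~\cite{Parent15}. Under the maximality rule it also holds for transitivity, quasi-transitivity, acyclicity and Suzumura consistency, whereas the interval order condition yields a new axiom~\cite{Parent24}. Parent and Benzm\"uller~\cite{PB} ask how far such questions can be treated automatically. They use a theorem prover to verify that given properties validate given axioms. Idleness, however, is a completeness theorem, and concerns all formulas at once.

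The computational results known for \AA qvist's systems concern validity in a fixed logic. Ciabattoni, Olivetti and Parent~\cite{COP} give cut-free hypersequent calculi for $\E$ and prove that it is in co-NP. Rozplokhas~\cite{Roz} constructs small models for $\E$, $\F$, $\FCM$ and $\mathbf G$. Here we take the \emph{property} as the input, and ask for an algorithm that decides whether the completeness theorem holds. We consider universal first-order properties, which include all those just mentioned (acyclicity and Suzumura consistency need infinitely many sentences). Ordinary modal logic gives little reason to expect such an algorithm: a universal sentence can define an undecidable logic~\cite{HS}, and whether it does is itself undecidable~\cite{Mich}.

We prove the following results.
\begin{enumerate}
\item A set of universal sentences is idle for $\E$ iff it holds in a frame containing an infinite \emph{fan}. Exactly the same sets are idle for $\F$ over limited models. This is so under both the optimality and the maximality rule (Theorem~\ref{th:criterion}).
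\item If strict betterness is primitive, as in~\cite{COP}, or the optimality rule is used, then idleness of a universal sentence is decidable. It is NEXPTIME-complete (Theorems~\ref{th:upper} and~\ref{th:lower}).
\item For a weak betterness relation under the maximality rule, idleness of a universal sentence is undecidable. It is decidable in the presence of totality or of quasi-transitivity (Theorems~\ref{th:undec} and~\ref{th:maxdec}).
\end{enumerate}
The criterion reduces each of the idleness results above, in its weak completeness form, to the inspection of one frame. It also shows that quasi-transitivity, acyclicity and Suzumura consistency are idle for $\E$ and $\F$ under the optimality rule. Their status under that rule is recorded as unknown in~\cite[Sect.~2.4]{PB}.

Two ideas drive the proofs.
\begin{itemize}
\item The first starts from the countermodels of~\cite{COP}. In them, a restriction on \emph{all} the worlds above a given one arises only at the witness of a false obligation, and is not passed further up. Any other world can be made harmless by placing a copy of it above it. A fan consists of the witnesses together with these sequences of copies. The use of copies is familiar from representation theorems~\cite{Schlechta,Parent24}, and witnesses with private better worlds occur in~\cite{Roz}. What we add is that, in a universal class of frames, this shape is also \emph{necessary} for completeness.
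\item A sequence of copies may continue along \emph{any} step to a better world. Hence additional betterness pairs, which could otherwise encode a grid, can be used as shortcuts. Together with Ramsey's method of homogeneous models~\cite{Ramsey}, this lets us replace any fan by one with a finite description. Pairs of equally good worlds give no shortcuts, which is why the maximality rule behaves differently.
\end{itemize}

\section{System $\E$ and idle properties}

We recall the language, the semantics and the systems, and then state the problem.

\begin{definition}
Formulas are given by $A::=p\mid\neg A\mid A\to A\mid\Box A\mid\Ob(A/A)$, where $p$ ranges over a countably infinite set of atoms. The other connectives and $\Diamond$ are abbreviations.
\end{definition}

\begin{definition}
A \emph{frame} is a pair $(W,R)$ with $W\neq\emptyset$ and $R\subseteq W\times W$. It determines a relation $\succ$ according to one of three \emph{readings}:
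\[
\begin{array}{ll}
\text{strict:}\quad & y\succ x \text{ iff } yRx;\\
\text{opt:} & y\succ x \text{ iff not } xRy;\\
\text{max:} & y\succ x \text{ iff } yRx \text{ and not } xRy.
\end{array}
\]
We also write $x\prec y$, and say that $y$ is \emph{better} than $x$. A \emph{model} adds to a frame a map $V$ from worlds to sets of atoms. For $U\subseteq W$ let
\[\best(U)=\{x\in U\mid \text{there is no } y\in U \text{ with } y\succ x\},\]
and let $\best(A)$ be $\best(U)$ for the set $U$ of worlds satisfying $A$. Atoms and Boolean connectives are evaluated as usual. $\Box A$ is true iff all worlds satisfy $A$, and $\Ob(B/A)$ is true iff all worlds in $\best(A)$ satisfy $B$. A formula is \emph{valid} in a model if it is true at all its worlds.
\end{definition}

The strict reading is the semantics of~\cite{COP}. It presupposes no property of $\succ$, not even irreflexivity. In the other two readings $xRy$ means that $x$ is at least as good as $y$, and they give the usual optimality and maximality rules~\cite{Parent14}.

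\begin{definition}
$\E$ extends classical logic and S5 for $\Box$, with modus ponens and necessitation, by the schemata
\[
\begin{array}{l}
\Ob(B\to C/A)\to(\Ob(B/A)\to\Ob(C/A)),\qquad \Ob(A/A),\\
\Ob(C/A\wedge B)\to\Ob(B\to C/A),\qquad \Ob(B/A)\to\Box\Ob(B/A),\\
\Box(A\leftrightarrow B)\to(\Ob(C/A)\leftrightarrow\Ob(C/B)),\qquad \Box A\to\Ob(A/B).
\end{array}
\]
$\F$ adds \eqref{D} to $\E$, and $\FCM$ adds \eqref{CM} to $\F$:
\begin{align}
&\Diamond A\to\neg(\Ob(B/A)\wedge\Ob(\neg B/A)),\tag{D$^\star$}\label{D}\\
&\Ob(B/A)\wedge\Ob(C/A)\to\Ob(C/A\wedge B).\tag{CM}\label{CM}
\end{align}
\end{definition}

\begin{theorem}[\cite{Parent15}; see \cite{COP} for the strict reading]\label{th:E}
Under each reading, the theorems of $\E$ are the formulas valid in all models.
\end{theorem}

A \emph{logic} is a set $\LL\supseteq\E$ of formulas closed under modus ponens, necessitation and substitution. An \emph{$\LL$-model} is a model in which all members of $\LL$ are valid. Every model is an $\E$-model. The $\F$-models are exactly the \emph{limited} models, those in which $\best(A)\neq\emptyset$ whenever $A$ is true somewhere.

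A \emph{universal sentence} has the form $\forall y_1\dots\forall y_k\,\psi$, where $\psi$ is a quantifier-free formula in $R$ and $=$. A \emph{universal property} is a set $\Phi$ of such sentences, and a \emph{$\Phi$-frame} is a frame satisfying them. A subframe of a $\Phi$-frame, that is, its restriction to a nonempty set of worlds, is again a $\Phi$-frame.

\begin{definition}
Fix a reading. $\Phi$ is \emph{idle for $\LL$} if every formula valid in all $\LL$-models on $\Phi$-frames belongs to $\LL$.
\end{definition}

Thus $\Phi$ is idle for $\E$ iff $\E$ is sound and complete for the $\Phi$-frames. It is idle for $\F$ iff $\F$ is sound and complete for the limited models on $\Phi$-frames.

\section{A completeness criterion}

In this section the reading is arbitrary but fixed.

\begin{definition}
Let $1\le n\le\omega$. An \emph{$n$-fan} in a frame is a family of worlds $r_i$ (the \emph{roots}) and $x_{ijs}$, for $0\le i,j,s<n$, such that:
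\begin{description}
\item[(F1)] $r_i\prec x_{ij0}$, and $x_{ijs}\prec x_{ij,s+1}$ whenever $s+1<n$;
\item[(F2)] the roots are distinct from each other and from all $x_{ijs}$, and $x_{ijs}\neq x_{i'j't}$ whenever $(i,j)\neq(i',j')$;
\item[(F3)] no root is better than a root, and $r_i\not\prec x_{i'js}$ whenever $i\neq i'$.
\end{description}
\end{definition}

Nothing is required of the remaining pairs, and a sequence $x_{ij0},x_{ij1},\dots$ may contain repetitions.

We first show that completeness forces fans to exist. For finite $n$ take distinct atoms $p_i,q_{ijs}$ ($i,j,s<n$) and put $Q_i=\bigvee_{j,s}q_{ijs}$. Let $\Theta_n$ be the conjunction of all the formulas
\begin{align}
&\Box\neg(p\wedge q) &&\text{for distinct $p,q$ among these atoms},\label{t1}\\
&\neg\Ob(\neg p_i/\neg Q_i),\label{t2}\\
&\Ob(\neg p_i/p_i\vee q_{ij0}),\label{t3}\\
&\Ob(\neg q_{ijs}/q_{ijs}\vee q_{ij,s+1}) &&\text{for } s+1<n.\label{t4}
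\end{align}

\begin{lemma}\label{lem:theta}
(i) $\neg\Theta_n$ is not a theorem of $\FCM$. (ii) If $\Theta_n$ is true in a model, then its frame contains an $n$-fan.
\end{lemma}
\begin{proof}
(i) Take the atoms of $\Theta_n$ as worlds, each true only at itself. Let $\prec$ be the least transitive relation with $p_i\prec q_{ij0}\prec\dots\prec q_{ij,n-1}$. Then $\Theta_n$ is true. As $\prec$ is a finite strict partial order, every $A$-world is in $\best(A)$ or lies below a member of $\best(A)$. Hence all instances of \eqref{D} and \eqref{CM}, and so all theorems of $\FCM$, are valid in this model.

(ii) By \eqref{t2} there is $r_i\in\best(\neg Q_i)$ satisfying $p_i$. All worlds better than $r_i$ satisfy $Q_i$, and so falsify $p_i$. By \eqref{t3}, $r_i\notin\best(p_i\vee q_{ij0})$, so some $x_{ij0}\succ r_i$ satisfies $q_{ij0}$. Suppose that $s+1<n$ and $x_{ijs}$ satisfies $q_{ijt}$ for some $t\le s$. By \eqref{t4} some $x_{ij,s+1}\succ x_{ijs}$ satisfies $q_{ijt}$ or $q_{ij,t+1}$. This gives (F1). Conditions (F2) and (F3) follow from \eqref{t1} and the fact that all worlds better than $r_i$ satisfy $Q_i$. \qed
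\end{proof}

Conversely, an $\omega$-fan can imitate any model on finitely many atoms. Let $P$ be a finite set of atoms and $M$ a model. The \emph{type} of a world $x$ is $V(x)\cap P$. Let $T$ be the set of types occurring in $M$. For $S\subseteq T$, let $W_S$ be the set of worlds with type in $S$, and let $f(S)$ be the set of types of the worlds in $\best(W_S)$. We call $(T,f)$ the \emph{$P$-profile} of $M$.

The truth value of a formula over $P$ at a world depends only on the profile of the model and the type of the world. This follows by induction: if $A$ and $B$ define $W_S$ and $W_{S'}$, then $\Box A$ is true iff $S=T$, and $\Ob(B/A)$ is true iff $f(S)\subseteq S'$.

\begin{lemma}\label{lem:transfer}
Suppose that a frame contains an $\omega$-fan. For every model $M$ and finite $P$ there is a model $M'$ on one of its subframes that has the same $P$-profile as $M$, and in which all atoms outside $P$ are false everywhere.
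\end{lemma}
\begin{proof}
Let $(T,f)$ be the profile of $M$, with $T=\{u_0,\dots,u_{h-1}\}$. List the pairs $(S,t)$ with $S\subseteq T$ and $t\in f(S)$ as $(S_1,t_1),\dots,(S_m,t_m)$. Put $D_{ij}=\{x_{ijs}\mid s<\omega\}$. The worlds of $M'$ are:
\begin{itemize}
\item the members of $D_{0j}$, for $j<h$;
\item the roots $r_i$, for $1\le i\le m$;
\item the members of $D_{ij}$, for $1\le i\le m$ and those $j<h$ with $u_j\notin S_i$.
\end{itemize}
Give $r_i$ the valuation $t_i$ and the members of $D_{ij}$ the valuation $u_j$. This is well defined by (F2), and the types occurring in $M'$ are exactly those in $T$. Let $(T,f')$ be the profile of $M'$.

By (F1) each member of $D_{ij}$ has a better world of its own type, so it contributes nothing to $f'$. By (F1) and (F3) the types of the worlds better than $r_i$ in $M'$ are exactly those in $T\setminus S_i$. Hence
\[f'(S)=\{t_i\mid t_i\in S\subseteq S_i\}.\]
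This set includes $f(S)$. Conversely, if $t_i\in S\subseteq S_i$, then a world of $M$ of type $t_i$ that is best in $W_{S_i}$ is also best in $W_S$, so $t_i\in f(S)$. \qed
\end{proof}

\begin{theorem}[Fan criterion]\label{th:criterion}
Let $\Phi$ be a universal property and $\LL$ a logic with $\E\subseteq\LL\subseteq\FCM$. Under each reading the following are equivalent.
\begin{enumerate}
\item $\Phi$ is idle for $\LL$.
\item Every $\Theta_n$ is true in some model on a $\Phi$-frame.
\item Some $\Phi$-frame contains an $\omega$-fan.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2) holds because $\neg\Theta_n\notin\LL$, by Lemma~\ref{lem:theta}(i).

(2)$\Rightarrow$(3). Add constants $r_i,x_{ijs}$ ($i,j,s<\omega$) to the first-order language. By Lemma~\ref{lem:theta}(ii), every finite set of instances of (F1)--(F3) is consistent with $\Phi$. Apply compactness.

(3)$\Rightarrow$(1). Let $A\notin\LL$, and let $P$ be its set of atoms. There are finitely many $P$-profiles and types. So the formulas over $P$ fall into finitely many classes under equivalence in all models. Choose a member of $\LL$ from each class that contains one, and let $B$ be their conjunction. Then $\Box B\in\LL$, whence $\Box B\to A\notin\E$. By Theorem~\ref{th:E} there is a model $M$ in which $B$ is valid and $A$ is not.

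Lemma~\ref{lem:transfer} gives a model $M'$ on a $\Phi$-frame with the same profile. In $M'$ the formula $A$ is not valid, while all members of $\LL$ over $P$ are. An arbitrary $C\in\LL$ is equivalent in $M'$ to the result of substituting a contradiction over $P$ for its atoms outside $P$, and this result is again in $\LL$. So $M'$ is an $\LL$-model. \qed
\end{proof}

Since conditions (2) and (3) do not mention $\LL$, from now on we simply say that $\Phi$ is \emph{idle}.

\begin{corollary}
For a universal property $\Phi$, exactly one of the following holds.
\begin{itemize}
\item The formulas valid on $\Phi$-frames are the theorems of $\E$. Then the calculi of~\cite{COP} are sound and complete for $\Phi$-frames, and validity is in co-NP.
\item Some $\neg\Theta_n$ is valid on $\Phi$-frames. This formula is not provable even in $\FCM$.
\end{itemize}
\end{corollary}

We close the section with some applications. The \emph{strict part} of $R$ consists of the pairs with $xRy$ and not $yRx$. The relation $R$ is \emph{quasi-transitive} if its strict part is transitive, \emph{acyclic} if its strict part has no cycle, and \emph{Suzumura consistent} if no $R$-cycle contains a strict step. It is \emph{total} if $xRy$ or $yRx$ for all $x,y$.

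\begin{example}\label{ex:chains}
On $\omega\times\omega$ put $(i,s)\prec(i',t)$ iff $i=i'$ and $s<t$. This order contains an $\omega$-fan: take $r_i=(i,0)$, and split the rest of the $i$th chain into infinitely many infinite subchains.

Let $R$ be the reflexive closure of $\succ$. This frame shows that, under the max reading, being a partial order is idle. So, therefore, are reflexivity, transitivity, quasi-transitivity, acyclicity and Suzumura consistency. Taking instead $xRy$ iff $y\not\succ x$ shows that totality together with quasi-transitivity is idle under both max and opt.
\end{example}

\begin{example}\label{ex:opt}
On $\omega\times\omega$ put $(i,s)R(i',t)$ iff $i\neq i'$ or $s=t$. Under the opt reading the family of Example~\ref{ex:chains} is again a fan. The relation $R$ is reflexive and its strict part is empty. Hence quasi-transitivity, acyclicity and Suzumura consistency are jointly idle under opt.
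\end{example}

\begin{example}
Suppose that $x\prec y$ and $x'\prec y'$ always imply $x\prec y'$ or $x'\prec y$, as in an interval order. The pairs $r_0\prec x_{000}$ and $r_1\prec x_{100}$ then contradict (F3). So $\neg\Theta_2$ is valid, and the property is not idle.
\end{example}

\section{A decision procedure for idleness}\label{sec:decide}

In this section we use the strict reading, so that a frame is determined by $\prec$. The criterion asks for a first-order structure with infinitely many infinite sequences, about which a universal sentence can say a great deal. We show that the question is nevertheless decidable.

\paragraph{Proof idea.}
We first make all the sequences of the fan look alike (Lemma~\ref{lem:uniform}). The fan is then described by one labelled digraph, its \emph{pattern}. Any infinite walk in the pattern that starts at an initial node yields a fan again (Lemma~\ref{lem:pattern}). We are therefore free to choose the walk, and we take shortest routes. If long paths without shortcuts exist, we can pump one of them (Lemma~\ref{lem:pump}). If not, the walk splits into short blocks, and Ramsey's theorem makes these periodic (Lemma~\ref{lem:regular}). This last alternative is similar in spirit to the theorem of Galvin, Rival and Sands on graphs with an infinite path~\cite{GRS}.

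\subsection*{From fans to patterns}

For points $a=(i,j)$ and $a'=(i',j')$ of $\QQ^2$, the \emph{position} $\pos(a,a')$ records which of the following five cases holds:
\[i<i';\qquad i>i';\qquad i=i',\ j<j';\qquad i=i',\ j>j';\qquad a=a'.\]
Consider a family of worlds $r_i,x_{ijs}$ with $i,j\in\QQ$ and $s<\omega$ that satisfies (F1)--(F3). For $a=(i,j)$ write $x_{a,s}=x_{ijs}$ and $x_{a,-1}=r_i$. The family is a \emph{uniform fan} if, for all $s,t\ge-1$, the truth values of $x_{a,s}\,R\,x_{a',t}$ and of $x_{a,s}=x_{a',t}$ depend only on $s$, $t$ and $\pos(a,a')$.

\begin{lemma}\label{lem:uniform}
Under any reading, if some $\Phi$-frame contains an $\omega$-fan, then some $\Phi$-frame contains a uniform fan.
\end{lemma}
\begin{proof}
Being a uniform fan is expressed by a set of quantifier-free sentences with constants. By compactness it suffices to satisfy each finite subset in the given frame. For some $n$, such a subset mentions only indices $s<n$, at most $n$ values of $i$ and at most $n$ values of $j$.

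In the given fan, colour each pair $(a,a')$ of points of $\omega^2$ by the truth values of $x_{a,s}Rx_{a',t}$, $x_{a',t}Rx_{a,s}$ and $x_{a,s}=x_{a',t}$, for $-1\le s,t<n$. There are finitely many colours. Call a set of points with a common first coordinate a \emph{row}. Start with $n_1$ rows of $n_2$ points each, where $n_1$ is large relative to $n$, and $n_2$ is large relative to $n_1$.

By the pigeonhole principle and Ramsey's theorem, shrink each row so that its pairs $(a,a)$ have one colour and its increasing pairs have one colour. For every two rows in turn, use the bipartite Ramsey theorem to shrink both so that all pairs from the earlier to the later row have one colour. For large enough $n_2$, each row retains $n$ points. Now apply the pigeonhole principle and Ramsey's theorem to the rows themselves. This leaves $n$ rows of $n$ points on which the colour of a pair depends only on its position.

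Map the mentioned values of $i$ increasingly to these rows, and for each $i$ map the mentioned values of $j$ increasingly into its row. This preserves positions and (F1)--(F3), so the finite subset is satisfied. \qed
\end{proof}

\begin{definition}
A \emph{pattern} $\cG$ consists of a nonempty set of \emph{nodes}, some of which are \emph{initial}, a set $\beta(v)\subseteq\{<,=,>\}$ for each node $v$, and a set $\lambda(v,w)$ of positions for each ordered pair of nodes, possibly equal. The frame $\Fr(\cG)$ has worlds $r_i$ and $(i,j,v)$, for $i,j\in\QQ$ and nodes $v$, with
\begin{itemize}
\item $(a,v)\prec(a',w)$ iff $\pos(a,a')\in\lambda(v,w)$;
\item $(i,j,v)\prec r_{i'}$ iff the relation of $i$ to $i'$ is in $\beta(v)$;
\item $r_i\prec y$ iff $y=(i,j,v)$ for some $j$ and some initial $v$.
\end{itemize}
There is an \emph{arc} from $v$ to $w$ if $\lambda(v,w)\neq\emptyset$. The pattern is \emph{live} if some infinite walk along arcs starts at an initial node.
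\end{definition}

\begin{lemma}\label{lem:pattern}
$\Phi$ is idle iff $\Fr(\cG)$ is a $\Phi$-frame for some live pattern $\cG$.
\end{lemma}
\begin{proof}
Suppose that $\Phi$ is idle. By Theorem~\ref{th:criterion} and Lemma~\ref{lem:uniform}, some $\Phi$-frame consists of the worlds of a uniform fan. Identify $s,t<\omega$ when $x_{a,s}=x_{a,t}$; this does not depend on $a$. Take the classes $[s]$ as nodes. By uniformity, $x_{ijs}\prec r_{i'}$ depends only on $s$ and the relation of $i$ to $i'$, and $r_i\prec x_{ijs}$ depends only on $s$. Together with (F2) and (F3), this shows that the frame is isomorphic to $\Fr(\cG)$ for a pattern $\cG$ on these nodes. By (F1), $[0],[1],\dots$ is a walk from an initial node.

Conversely, let $v_0,v_1,\dots$ be a walk in $\cG$ with $v_0$ initial. For $i,j<\omega$ let $U_{ij}\subseteq\QQ^2$ be the open square of side $1$ centred at $(i,j)$. For each $a\in U_{ij}$ and each position $\pi$ there is $a'\in U_{ij}$ with $\pos(a,a')=\pi$. So we can choose $a_0=(i,j),a_1,a_2,\dots$ in $U_{ij}$ with $\pos(a_s,a_{s+1})\in\lambda(v_s,v_{s+1})$. Put $x_{ijs}=(a_s,v_s)$, and use the roots $r_i$ with $i<\omega$. Then (F1) holds by construction, and (F2) holds because the squares are disjoint. Every world better than $r_i$ is a triple with first coordinate exactly $i$, which gives (F3). Now apply Theorem~\ref{th:criterion}. \qed
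\end{proof}

\subsection*{Regular patterns}

Fix $k\ge2$. A \emph{subpattern} is the restriction of a pattern to a nonempty set of nodes. We say that $\cG$ \emph{covers} $\cH$ if every subpattern of $\cH$ with at most $k$ nodes is isomorphic to a subpattern of $\cG$. Any $k$ worlds of $\Fr(\cH)$ involve at most $k$ nodes. Hence, for a universal sentence $\varphi$ with at most $k$ variables,
\begin{equation}\label{eq:cover}
\text{if $\cG$ covers $\cH$ and $\Fr(\cG)\models\varphi$, then $\Fr(\cH)\models\varphi$.}
\end{equation}

\begin{definition}\label{def:regular}
A pattern is \emph{periodic} if its nodes are partitioned into nonempty finite sequences $X_0,X_1,\dots$, called \emph{blocks}, such that:
\begin{enumerate}
\item $X_0X_1X_2\cdots$ is a walk from an initial node;
\item $X_1,X_2,\dots$ have the same length;
\item for $m<m'$, the subpattern on $X_mX_{m'}$ depends, up to order-preserving isomorphism, only on whether $m=0$ and whether $m'=m+1$.
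\end{enumerate}
A pattern is \emph{$\nu$-regular} if it is live and has at most $\nu$ nodes, or is periodic with blocks of length at most $\nu$.
\end{definition}

A \emph{path} is a finite walk without repeated nodes. A \emph{shortcut} of a path is an arc from one of its nodes to a later node other than the next one. A shortest walk between two nodes is a path without shortcuts. We use the constants
\[
\begin{gathered}
\sigma=2^{14},\qquad \gamma=k(k+2),\qquad N=(\gamma\sigma^k+1)(k\sigma^k+1),\\
\mu=N+k,\qquad \kappa=(\mu+1)\mu,\qquad \nu=\mu+\kappa.
\end{gathered}
\]
Note that $2\mu\le\nu=2^{O(k)}$.

\begin{lemma}\label{lem:pump}
Suppose that $\cG$ has a path $v_0,\dots,v_{d-1},w_0,\dots,w_{\mu-1}$, with $0\le d\le\mu$, that starts at an initial node. Suppose also that all its shortcuts start at $v_{d-1}$ (so that there are none if $d=0$). Then $\cG$ covers a $\nu$-regular pattern.
\end{lemma}
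\begin{proof}
If some node of the path has an arc to itself or to an earlier node, then the subpattern on the path is live and has at most $2\mu$ nodes. So assume that the only arcs among these nodes are the steps of the path and arcs from $v_{d-1}$ to nodes $w_s$.

For $s<\mu-1$, the \emph{letter} of $w_s$ records whether $w_s$ is initial, together with $\beta(w_s)$, $\lambda(w_s,w_{s+1})$ and $\lambda(v_{d-1},w_s)$; the last entry is omitted if $d=0$. There are at most $\sigma$ letters. Let $u_0\dots u_{\mu-2}$ be the resulting word. For $s<N$, the \emph{window} at $s$ is $u_s\dots u_{s+k-1}$. A window is \emph{rare} if it occurs at no more than $\gamma$ indices $s<N$.

At most $\gamma\sigma^k$ indices carry rare windows. So there are $k\sigma^k+1$ consecutive indices below $N$ none of which does. Looking at every $k$th of these, we find indices $b$ and $c\ge b+k$ with the same window, such that no window at an index in $[b,c]$ is rare. Consider the infinite word
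\[u'=u_0\dots u_{b-1}\,(u_b\dots u_{c-1})^\omega.\]
It agrees with $u$ at all indices below $c+k$. Therefore every factor of $u'$ of length $k$ that starts at an index $\ge b$ is a window of $u$ that is not rare.

Let $\cH$ have nodes $v_0,\dots,v_{d-1},w'_0,w'_1,\dots$. On the nodes $v_i$ it agrees with $\cG$. The node $w'_s$ has letter $u'_s$, and all remaining sets $\lambda$ are empty. Then $\cH$ is periodic, with a first block ending at $w'_{c-1}$ and further blocks of length $c-b$. All blocks have length at most $2\mu$.

To see that $\cG$ covers $\cH$, take at most $k$ nodes of $\cH$. Map each chosen $v_i$ to itself. Split the chosen nodes $w'_s$ into maximal runs of consecutive indices. If a run starts before $b$, map each of its nodes $w'_s$ to $w_s$. Any other run spells a prefix of a window that is not rare. We map these runs, one at a time, to occurrences of their windows, so that the new image neither meets nor is adjacent to any $w_s$ already used. This is possible: fewer than $k$ nodes have been used, each excludes at most $k+2$ starting indices, and more than $\gamma$ occurrences are available.

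The resulting map is injective and preserves letters. Two chosen nodes $w'_s,w'_t$ satisfy $t=s+1$ iff the indices of their images do. So the map is an isomorphism onto a subpattern of $\cG$. \qed
\end{proof}

\begin{lemma}\label{lem:regular}
Every live pattern covers a $\nu$-regular pattern.
\end{lemma}
\begin{proof}
We may assume that all nodes of the pattern $\cG$ lie on one infinite walk, which starts at the initial node $o$. Distances are numbers of arcs on shortest walks.

\smallskip\noindent
\emph{Case 1: some node has distance at least $\mu$ from $o$.} Apply Lemma~\ref{lem:pump}, with $d=0$, to the first $\mu$ nodes of a shortest path to that node.

\smallskip\noindent
\emph{Case 2: all distances from $o$ are below $\mu$, and some path $z_0,\dots,z_{\kappa-1}$ has no shortcuts.} For $1\le m\le\mu+1$ let $Z_m=\{z_0,\dots,z_{m\mu-1}\}$, and let $d_m$ be the distance from $o$ to $Z_m$. We have $\mu>d_1\ge\dots\ge d_{\mu+1}\ge0$, so $d_m=d_{m+1}$ for some $m\le\mu$. Call this value $d$.

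Let $v_0,\dots,v_{d-1},z_e$ be a shortest path from $o$ to $Z_m$, and put $w_s=z_{e+s}$ for $s<\mu$. All $w_s$ lie in $Z_{m+1}$, which has distance $d$ from $o$. So no $v_i$ is among them, and no $v_i$ with $i<d-1$ has an arc to one of them. There are no shortcuts among the $v_i$, and none among the $w_s$. Hence Lemma~\ref{lem:pump} applies.

\smallskip\noindent
\emph{Case 3: neither of the above.} Then shortest paths from $o$ have at most $\mu$ nodes, and all shortest paths have fewer than $\kappa$ nodes. Suppose first that there is an arc from some $v$ to some $w$ from which $v$ is reachable (possibly $v=w$). A shortest path from $o$ to $w$ and a shortest path from $w$ to $v$ together carry a live subpattern with at most $\nu$ nodes.

Otherwise the given walk has no repetitions, and every arc leads from an earlier node of it to a later one. Number the nodes $0,1,2,\dots$ along the walk. For $s<t$ fix a shortest path from $s$ to $t$, and let $X(s,t)$ be this path without its last node. Its nodes lie in $[s,t)$. Colour each quadruple $0<t_1<t_2<t_3<t_4$ by the lengths of the four sequences
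\[X(0,t_1),\quad X(t_1,t_2),\quad X(t_2,t_3),\quad X(t_3,t_4)\]
and the ordered isomorphism type of the subpattern on their concatenation. The lengths are below $\kappa$, so there are finitely many colours. By Ramsey's theorem there are $0<s_1<s_2<\cdots$ all of whose quadruples have the same colour.

Put $s_0=0$ and $X_m=X(s_m,s_{m+1})$. These blocks satisfy conditions 1 and~2 of Definition~\ref{def:regular}. For condition~3, each pair of blocks occurs among the four sequences of a quadruple as follows:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{pair} & \text{quadruple} & \text{places}\\ \hline
X_0,X_1 & s_1,s_2,s_3,s_4 & 1,2\\
X_0,X_{m'}\ \ (m'\ge2) & s_1,s_{m'},s_{m'+1},s_{m'+2} & 1,3\\
X_m,X_{m+1}\ \ (m\ge1) & s_m,s_{m+1},s_{m+2},s_{m+3} & 2,3\\
X_m,X_{m'}\ \ (m\ge1,\ m'\ge m+2) & s_m,s_{m+1},s_{m'},s_{m'+1} & 2,4
\end{array}
\]
So the subpattern of $\cG$ on the union of the blocks is $\nu$-regular. \qed
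\end{proof}

\begin{theorem}[Decidability]\label{th:upper}
Under the strict reading, a universal sentence $\varphi$ with at most $k$ variables is idle iff $\Fr(\cH)\models\varphi$ for some $\nu$-regular pattern $\cH$. Under the strict and the opt reading, idleness of a universal sentence is decidable in NEXPTIME.
\end{theorem}
\begin{proof}
Regular patterns are live. So the first claim follows from Lemmas~\ref{lem:pattern} and~\ref{lem:regular} and from~\eqref{eq:cover}.

A periodic pattern $\cH$ is covered by its subpattern $\cH_0$ on $X_0,\dots,X_{2k}$. Indeed, $k$ nodes meet at most $k$ blocks. We can move these blocks into the range $0,\dots,2k$, preserving their order, which of them are consecutive, and whether one of them is $X_0$. Hence $\Fr(\cH)\models\varphi$ iff $\Fr(\cH_0)\models\varphi$. Moreover, any finite pattern with blocks $X_0,\dots,X_{2k}$ that satisfy conditions 1--3 of Definition~\ref{def:regular} extends to a periodic pattern, by copying the four kinds of pairs of blocks.

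The algorithm guesses a pattern $\cH_0$ with at most $(2k+1)\nu$ nodes. It checks that $\cH_0$ is live, or that a guessed division into $2k+1$ blocks satisfies conditions 1--3. It then checks that $\Fr(\cH_0)\models\varphi$. Any $k$ worlds use at most $k$ values of $i$ and at most $k$ values of $j$, and only the order of these values matters. So it suffices to examine the worlds with $i,j\in\{1,\dots,k\}$. There are $2^{O(k)}$ such worlds, and hence $2^{O(k^2)}$ assignments to the variables of $\varphi$.

The opt reading reduces to the strict one, and conversely, by replacing each atomic formula $xRy$ with $\neg\,yRx$. \qed
\end{proof}

\begin{example}
Finite patterns alone would not suffice. Let $\varphi$ say that no world is better than two distinct worlds. It is idle, since it holds in the fan whose worlds are all distinct and whose only pairs are those of (F1). In a finite live pattern, consider the first repetition on a walk from an initial node. The repeated node $v$ either receives arcs from two different nodes, or is initial and receives an arc. In both cases $(i,j,v)$ is better than two worlds.
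\end{example}

\section{Lower bounds and the maximality rule}

We show that the bound of Theorem~\ref{th:upper} is optimal, and that the theorem fails under the max reading.

A \emph{tile system} is a set $\{0,\dots,h-1\}$ of tiles with two binary relations $\Hor$ and $\Ver$. A \emph{tiling} of a grid assigns tiles to its cells so that the tiles of a cell and its right neighbour are related by $\Hor$, and those of a cell and its upper neighbour by $\Ver$. We use two classical facts. Given a tile system and a number $K$ in binary, it is NEXPTIME-complete whether the $K\times K$ square has a tiling with tile $0$ at the origin~\cite[Ch.~20]{Papa}. Given a tile system, it is $\Pi^0_1$-complete whether $\omega\times\omega$ has a tiling~\cite{Berger}.

Call a world $r$ \emph{wide} if at least three distinct worlds are better than it. An \emph{$r$-walk} is a sequence $y_0\prec y_1\prec\cdots$ of worlds different from $r$. Being wide is an existential condition. So a quantifier-free requirement on all wide $r$ and all $r$-walks of given lengths is a universal sentence.

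\begin{theorem}\label{th:lower}
Under the strict and the opt reading, idleness of a universal sentence is NEXPTIME-complete.
\end{theorem}
\begin{proof}
It suffices to prove hardness for the strict reading. Order the cells of the $K\times K$ square row by row, starting at the origin. For a cell $a$ and a tile $t$, let $b_1\dots b_l$ list the coordinates of $a$ and the number $t$ in binary, in fields of fixed length. Put
\[\mathrm{code}(a,t)=0110\,b_10\,b_20\cdots b_l0,\]
a word of length $m=2l+4$. An $r$-walk \emph{spells} the word that has $1$ at place $s$ if $y_s\prec r$, and $0$ otherwise. Let $\varphi$ say that $\prec$ is asymmetric and that for every wide $r$:
\begin{enumerate}
\item every $r$-walk of $m$ worlds with $r\prec y_0$ spells the code of the origin with tile $0$;
\item if the first half of an $r$-walk of $2m$ worlds spells $\mathrm{code}(a,t)$, and $a$ is not the last cell, then the second half spells the code of the next cell with some tile;
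\item if two $r$-walks spell $\mathrm{code}(a,t)$ and $\mathrm{code}(a',t')$, and $a'$ is the right (upper) neighbour of $a$, then $(t,t')\in\Hor$ (respectively $\Ver$).
\end{enumerate}
Equality, order and successor on binary numbers have Boolean formulas of polynomial size. So $\varphi$ can be computed in polynomial time.

Suppose that a $\varphi$-frame contains an $\omega$-fan. Then $r_0$ is wide and $x_{000},x_{001},\dots$ is an $r_0$-walk. By 1 and 2 it begins by spelling one code for each cell, in order. By~3 these codes describe a tiling.

Conversely, given a tiling, let $u$ be the concatenation of its codes followed by infinitely many zeros. Take distinct worlds $r_i,x_{ijs}$ ($i,j,s<\omega$). Let $\prec$ consist of the pairs in (F1) and the pairs $x_{ijs}\prec r_i$ with $u_s=1$. This is a fan, and $\prec$ is asymmetric because $u_0=0$. Only the roots are wide. An $r_i$-walk either is a segment of some sequence $x_{ij0},x_{ij1},\dots$, or uses only worlds with a different first index and spells zeros. The factor $11$ occurs in $u$ only as the second and third symbols of one of the concatenated codes. So every code spelled by an $r_i$-walk is one of these codes, read at its proper place, and 1--3 hold. The claim follows by Theorem~\ref{th:criterion}. \qed
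\end{proof}

Under the max reading, two worlds unrelated by $\succ$ may be either equally good or incomparable. Obligations cannot tell these cases apart, but a universal sentence can. Write $x\sim y$ for $xRy\wedge yRx$.

\begin{theorem}\label{th:undec}
Under the max reading, idleness of a universal sentence is $\Pi^0_1$-complete, and hence undecidable.
\end{theorem}
\begin{proof}
Satisfiability of $\Theta_n$ on a $\varphi$-frame is satisfiability of a first-order sentence. So the problem is in $\Pi^0_1$ by Theorem~\ref{th:criterion}.

Given a tile system with $h$ tiles, put $m=h+3$. Let $\varphi$ say that for every wide $r$:
\begin{enumerate}
\item if $r\prec y\prec z$, then $z\sim r$;
\item if $y_0,\dots,y_m$ is an $r$-walk and $y_0\sim r$, then $y_m\sim r$;
\item if $y_0,\dots,y_m$ and $z_0,\dots,z_{2m}$ are $r$-walks with $y_0\sim r$ and $z_0\sim r$, then there is exactly one tile $t$ with $y_0\sim z_{2+t}$. Moreover, for this $t$ and every tile $t'$, $y_m\sim z_{2+t'}$ implies $(t,t')\in\Hor$, and $y_0\sim z_{m+2+t'}$ implies $(t,t')\in\Ver$.
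\end{enumerate}

Suppose that a $\varphi$-frame contains an $\omega$-fan, and put $y_s=x_{00,s+1}$. By 1 and~2, $y_{ma}\sim r_0$ for all $a<\omega$. Let $\tau(a,b)$ be the unique tile $t$ with $y_{ma}\sim y_{mb+2+t}$. By~3, $\tau$ is a tiling of $\omega\times\omega$.

Conversely, let $\tau$ be a tiling. Take distinct worlds $r_i,x_{ijs}$ ($i,j,s<\omega$). Let $R$ be the least reflexive relation such that $yRx$ for each pair $x\prec y$ listed in (F1), and such that
\[x_{ij,1+ma}\sim r_i,\qquad x_{ij,1+ma}\sim x_{ij',\,3+mb+\tau(a,b)}\qquad(i,j,j',a,b<\omega).\]
In a pair of the second kind the last indices differ, modulo $m$, by a number between $2$ and $m-2$. So no displayed pair is a pair of (F1) or its converse. The strict part of $R$ therefore consists exactly of the pairs of (F1), and we have a fan.

Only the roots are wide. An $r_i$-walk that starts at a world $\sim r_i$ starts at some $x_{ij,1+ma}$ and follows that sequence. For a tile $t$, we have $x_{ij,1+ma}\sim x_{ij',3+mb+t}$ iff $t=\tau(a,b)$, since $3+t\not\equiv1\pmod m$. Hence 1--3 hold, and Theorem~\ref{th:criterion} completes the reduction. \qed
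\end{proof}

Either of two common assumptions restores decidability.

\begin{theorem}\label{th:maxdec}
Under the max reading, for a universal sentence $\varphi$:
\begin{enumerate}
\item it is NEXPTIME-complete whether $\varphi$ together with totality is idle;
\item it is decidable whether $\varphi$ together with quasi-transitivity is idle.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Total relations $R$ correspond bijectively to asymmetric relations $\succ$, by $xRy$ iff $y\not\succ x$. So the problem is that of the strict reading for sentences that include asymmetry. Theorem~\ref{th:upper} and the proof of Theorem~\ref{th:lower} apply.

(2) Suppose that the conjunction is idle, and take a uniform fan in one of its frames (Lemma~\ref{lem:uniform}). Now $\prec$ is a strict partial order. So the worlds of the fan are all distinct, and (F1)--(F3) survive if we restrict $s$ to an infinite subset of $\omega$ and renumber. By Ramsey's theorem, choose this subset so that the truth of $x_{a,s}Rx_{a',t}$ depends only on $\pos(a,a')$ and the order relation between $s$ and $t$. We can also ensure that the $R$-relations between $x_{ijs}$ and $r_{i'}$ depend only on the order relation between $i$ and $i'$, as those between roots already do.

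The subframe on these worlds is specified by a truth table of fixed size. So there is a finite list of frames, independent of $\varphi$ and each containing an $\omega$-fan, such that the conjunction is idle iff it holds in one of them. A universal sentence with $k$ variables holds in such a frame iff it holds on the worlds with indices in $\{1,\dots,k\}$. \qed
\end{proof}

Two remarks delimit these results. First, idleness refers to all frames with the given property, and the countermodels we build are in general infinite. We have not determined whether completeness for the \emph{finite} frames of a universal sentence is decidable.

Second, for $\FCM$ Theorem~\ref{th:criterion} concerns all models of that logic. Its customary semantics uses the smaller class of \emph{smooth} models, in which every $A$-world is in $\best(A)$ or below a member of $\best(A)$. Completeness for the smooth models on $\Phi$-frames implies condition (2) of Theorem~\ref{th:criterion}, so a fan is still necessary. It is not always sufficient. Under the strict reading, for instance, symmetry of $\succ$ is idle, as the relation $\succ$ of Example~\ref{ex:opt} shows. But in a smooth model with symmetric $\succ$ no world is better than any world, so $\Theta_1$ fails there. Whether completeness of $\FCM$ for the smooth models of a universal sentence is decidable under the strict reading remains open.

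\end{document}
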